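# On the risk sensitivities for which the Föllmer–Schweizer minimal martingale measure is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande [3] related the minimal martingale measure to risk sensitive asset management through a zero sum game. Every martingale measure available to the market is an equilibrium of that game. We use instead the dual game, whose value is the risk sensitive value itself, and ask for which risk sensitivities $\theta>0$ the minimal martingale measure is the market's optimal choice. We determine all possible sets of such $\theta$ in three settings.

- On a finite horizon, in Brownian markets, they are $(0,\infty)$ and the sets with $\sum\min(\theta,1/\theta)<\infty$.
- In the long run, in nondegenerate factor markets with constant volatilities and smooth Lipschitz drifts, they are the relatively closed subsets of $(0,\infty)$. Each occurs with a factor that is ergodic under both the physical and the minimal martingale measure.
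- If in addition the factor drift is stable (dissipative) under both measures, they are $(0,\infty)$ and the finite sets.

**Keywords:** Risk sensitive asset management; minimal martingale measure; zero sum game; stability; Müntz–Szász theorem.

**Mathematics Subject Classification:** Primary 91G10; Secondary 60G44, 93E20.

## 1. Introduction

In Risk Sensitive control Asset Management, an investor with risk sensitivity $\theta$ and horizon $T$ maximizes
$$J(\pi,T;\theta)=-\frac2\theta\log \mathbb E\big[V^\pi(T)^{-\theta/2}\big],\tag{1.1}$$
where $V^\pi$ is discounted wealth. We consider risk averse investors, so $\theta>0$ throughout.

Bielecki and Pliska [1] studied this problem in a Gaussian factor model with independent factor and price noise. Kuroda and Nagai [12] allowed correlation. They treated the long run problem assuming that the factor is stable under the minimal martingale measure. This assumption recurs in [7, 15], whereas Puhalskii [17] assumes stability under the physical measure. Fleming and Sheu [4] and Föllmer and Schweizer [5] noted that the role of the minimal martingale measure here is unclear. Deshpande [3] approached the question by letting an antagonistic market choose the probability measure, and found that with independent noise the minimal martingale measure is an equilibrium choice. We study how far a conclusion of this kind can hold for the criterion (1.1) itself.

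Let $W=(W^1,W^2)$ be a standard vector Brownian motion with its augmented filtration, where $W^1$ has dimension $m$. The discounted prices of the $m$ stocks satisfy
$$dS=\operatorname{diag}(S)\,\sigma\,(\lambda\,dt+dW^1),$$
with $\sigma$ constant and invertible. If $h$ is the vector of wealth proportions, put $\pi=\sigma^\top h$. A strategy is a progressively measurable $\pi$ with $\int_0^T|\pi|^2dt<\infty$ a.s., and
$$dV^\pi=V^\pi\pi^\top(\lambda\,dt+dW^1),\qquad V^\pi(0)=1.$$

We speak of an *Itô market* if $\lambda$ is progressively measurable, $\int_0^T|\lambda|^2dt<\infty$ a.s., and
$$Z=\mathcal E\Big(-\int\lambda^\top dW^1\Big)$$
is a martingale. Then $Z$ is the density process of the minimal martingale measure $\mathbb P^*$. By a martingale measure we mean an equivalent local martingale measure. Its density process has the form $Z\,\mathcal E(\int\nu^\top dW^2)$.

We speak of a *factor market* if $\lambda(t)=\lambda(X(t))$ and
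$$dX=b(X)\,dt+L\,dW^1+N\,dW^2,\qquad X(0)=x\in\mathbb R^n.\tag{1.2}$$
Here $b$ and $\lambda$ are smooth and globally Lipschitz, and the constant matrix $\Lambda=(L,N)$ satisfies $\Lambda\Lambda^\top>0$. By linear growth, $Z$ is then a martingale. Under $\mathbb P^*$ the drift of $X$ is $b-L\lambda$.

The factor is *stable* under a measure if its drift $f$ under that measure satisfies
$$x^\top Hf(x)\le C-c|x|^2$$
for some positive definite $H$ and some $c,C>0$. After a rotation of $W$, the model of [3, 12] with constant interest rate and $\Lambda\Lambda^\top>0$ is the affine case of (1.2). There, stability under $\mathbb P^*$ is the Kuroda–Nagai condition.

Throughout we write
$$\varepsilon=\theta/2,\qquad q=\theta/(\theta+2)\in(0,1).$$
Let $J_T(\theta)=\sup_\pi J(\pi,T;\theta)$. For $\mathbb Q\sim\mathbb P$ with density $D$ on $\mathcal F_T$, let
$$J_T^{\mathbb Q}(\theta)=-q^{-1}\log\mathbb E[D^q].$$
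Every martingale measure satisfies $J_T^{\mathbb Q}\ge J_T$. Equality means that $\mathbb Q$ is the market's optimal choice, that is, the dual optimizer (see Section 2). Put $\Delta_T=J_T^{\mathbb P^*}-J_T$, and define
$$\Theta_T(\mathbb Q)=\{\theta>0: J_T^{\mathbb Q}(\theta)=J_T(\theta)\},\qquad
\Theta_\infty=\Big\{\theta>0:\lim_{T\to\infty}\Delta_T(\theta)/T=0\Big\}.$$

**Theorem 1.1.** *Fix $T>0$.*

*(a) Let $\mathbb Q$ be a martingale measure of an Itô market, and suppose that*
$$\sum_{\theta\in\Theta_T(\mathbb Q)}\min(\theta,1/\theta)=\infty.$$
*Then $\mathbb Q=\mathbb P^*$, every $\mathbb P^*$-integrable function of $Z(T)$ is replicable, and $\Theta_T(\mathbb P^*)=(0,\infty)$.*

*(b) Every $\Theta\subset(0,\infty)$ with $\sum_{\theta\in\Theta}\min(\theta,1/\theta)<\infty$ equals $\Theta_T(\mathbb P^*)$ in some Itô market with one stock.*

So if the investors with $\theta=1,2,3,\dots$ agree on a pricing measure, then it is $\mathbb P^*$ and it serves every $\theta>0$. Agreement for $\theta=1,4,9,\dots$ does not imply agreement for any other $\theta>0$.

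**Theorem 1.2.** *(a) Consider a factor market whose factor is stable under $\mathbb P^*$. Either $\Theta_\infty=(0,\infty)$, or $\Theta_\infty\cap[\delta,\infty)$ is finite for every $\delta>0$. If the factor is also stable under $\mathbb P$, then $\Theta_\infty$ is either $(0,\infty)$ or finite.*

*(b) Every finite subset of $(0,\infty)$ equals $\Theta_\infty$ in some factor market with one stock and two factors, stable under both $\mathbb P$ and $\mathbb P^*$.*

Stability cannot be replaced by ergodicity. With ergodicity alone, $\Theta_\infty$ can even be a Cantor set.

**Theorem 1.3.** *(a) In every factor market, $\Theta_\infty$ is relatively closed in $(0,\infty)$.*

*(b) Every relatively closed subset of $(0,\infty)$ equals $\Theta_\infty$ in some factor market with two stocks, one factor and bounded $b,\lambda$. The factor can be taken positive recurrent, with an exponentially decaying invariant density, under both $\mathbb P$ and $\mathbb P^*$.*

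The closest earlier work concerns markets in which one measure serves all investors. Kramkov and Sîrbu [11] studied markets with a state price density that is greatest in second order stochastic dominance. Schachermayer, Sîrbu and Taflin [19] showed that $\mathbb P^*$ is dominant exactly when bounded functions of $Z(T)$ are replicable. Mostovyi, Sîrbu and Zariphopoulou [14] showed that dominance of infinite order is already enough. These criteria test a continuum of preferences. Theorem 1.1 says exactly which families of risk sensitivities $\theta>0$ suffice. Its proof adapts the complex analytic proof of the Müntz–Szász theorem [18, Chapter 15].

The comparison of $\mathbb P^*$ with a single optimizer, the variance-optimal measure, is studied in [16]. In the long run, Guasoni and Robertson [6] express the optimal unhedgeable risk premia through the gradient of a solution of the ergodic Bellman equation. Proposition 4.2 below is the criterion that their formula suggests, proved here from stability alone. We know of no earlier description of the sets in Theorems 1.1–1.3.

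**Key Steps**

**Step 1.** We formulate a game whose lower value is $J_T$, and express optimality of a measure as a replication property.

**Step 2.** We relate $\Theta_T$ to the zeros of bounded holomorphic functions and prove Theorem 1.1.

**Step 3.** We characterize $\Theta_\infty$ through a linear eigenvalue problem and prove Theorem 1.2(a).

**Step 4.** We construct the markets of Theorem 1.2(b) and prove Theorem 1.3.

## 2. A zero sum game for the risk sensitive criterion

***Step 1.*** In discounted terms, the payoff in [3] is $-\varepsilon^{-1}\log\mathbb E^{\mathbb Q}[V^\pi(T)^{-\varepsilon}]$, and the market chooses $\mathbb Q$ at no cost. This payoff is zero when $\pi=0$. By Jensen's inequality it is at most zero under any martingale measure. So every martingale measure available to the market forms a saddle point with $\pi=0$, and that game does not single out $\mathbb P^*$.

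We let the market choose any $\mathbb Q\sim\mathbb P$, with payoff
$$\Gamma(\pi,\mathbb Q)=\log\mathbb E^{\mathbb Q}[V^\pi(T)]+J_T^{\mathbb Q}(\theta).$$
The second term is $2/\theta$ times the Rényi divergence of order $q$ of $\mathbb Q$ from $\mathbb P$. This game is the classical duality of [8, 9]. A different game representation, with an entropy penalty, is used in [13].

For a martingale measure $\mathbb Q$, call $\xi\in L^1(\mathbb Q)$ *replicable* if $\mathbb E^{\mathbb Q}[\xi|\mathcal F_t]$ has zero covariation with $W^2$. By martingale representation, this martingale is then a constant plus an integral against $\lambda\,dt+dW^1$. Denote the space of replicable claims by $\mathcal R(\mathbb Q)$.

If continuous local martingales $M_j$ converge uniformly in probability to a continuous local martingale $M$, then $\langle M_j-M\rangle_T\to0$ in probability. Zero covariation with $W^2$ therefore passes to the limit. By Doob's inequality, $\mathcal R(\mathbb Q)$ is closed in $L^1(\mathbb Q)$.

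The next lemma is standard. We include its proof.

**Lemma 2.1.** *We have $\inf_{\mathbb Q}\Gamma(\pi,\mathbb Q)=J(\pi,T;\theta)$. For a martingale measure $\mathbb Q$ with density $D$, we have $\sup_\pi\Gamma(\pi,\mathbb Q)=J_T^{\mathbb Q}(\theta)$, and the following are equivalent:*

*(i) $\mathbb Q$ is part of a saddle point of $\Gamma$;*

*(ii) $\theta\in\Theta_T(\mathbb Q)$;*

*(iii) $D^{q-1}\in\mathcal R(\mathbb Q)$.*

*Proof.* Write $V=V^\pi(T)$. Hölder's inequality gives
$$\mathbb E[D^q]\le\mathbb E[DV]^q\,\mathbb E[V^{-\varepsilon}]^{1-q},$$
so $\Gamma\ge J$. For $D$ proportional to $(V\vee j^{-1})^{-\varepsilon-1}$ we get $\Gamma\le-\varepsilon^{-1}\log\mathbb E[(V\vee j^{-1})^{-\varepsilon}]$, which tends to $J$ as $j\to\infty$. Under a martingale measure $\mathbb E^{\mathbb Q}[V]\le1$, with equality for $\pi=0$. This proves both identities, and they show that (i) implies (ii).

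Put $\hat V=D^{q-1}/\mathbb E[D^q]$. Then $\mathbb E^{\mathbb Q}[\hat V]=1$ and $-\varepsilon^{-1}\log\mathbb E[\hat V^{-\varepsilon}]=J_T^{\mathbb Q}$. Under (iii), $\hat V$ is a terminal wealth, and its strategy forms a saddle point with $\mathbb Q$.

Assume (ii), and take wealth processes $V_j$ with $\mathbb E[V_j(T)^{-\varepsilon}]\to\mathbb E[\hat V^{-\varepsilon}]$. Since $\hat V^{-\varepsilon-1}$ is a multiple of $D$, the nonnegative variables
$$V_j(T)^{-\varepsilon}-\hat V^{-\varepsilon}+\varepsilon\hat V^{-\varepsilon-1}(V_j(T)-\hat V)$$
have expectations tending to zero. By strict convexity, $V_j(T)\to\hat V$ a.s. along a subsequence. As $\mathbb E^{\mathbb Q}[V_j(T)]\le\mathbb E^{\mathbb Q}[\hat V]$, the convergence also holds in $L^1(\mathbb Q)$.

The processes $V_j(t)-\mathbb E^{\mathbb Q}[V_j(T)|\mathcal F_t]$ are nonnegative $\mathbb Q$-supermartingales whose initial values tend to zero. Hence $V_j(t)\to\mathbb E^{\mathbb Q}[\hat V|\mathcal F_t]$ uniformly in probability, which gives (iii). ∎

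## 3. Solving the finite horizon problem

***Step 2.*** Note that $q(1-q)$ is comparable to $\min(\theta,1/\theta)$.

*Proof of Theorem 1.1(a).* Let $\zeta$ be bounded, with $\mathbb E^{\mathbb Q}[\zeta\xi]=0$ for all $\xi\in\mathcal R(\mathbb Q)$. The function $F(z)=\mathbb E[\zeta D^z]$ is bounded and holomorphic on the strip $0<\operatorname{Re}z<1$. By Lemma 2.1 it vanishes at $q(\theta)$ for every $\theta\in\Theta_T(\mathbb Q)$.

The map $z\mapsto\tan(\frac\pi2(z-\frac12))$ sends the strip onto the unit disc. It sends $q\in(0,1)$ to a point whose distance from the circle is comparable to $q(1-q)$. For a nonzero bounded holomorphic function on the disc, these distances are summable over the zeros [18, Theorem 15.23]. Hence $F\equiv0$.

Uniqueness of Fourier transforms, applied on $\operatorname{Re}z=\frac12$, gives $\mathbb E[\zeta|D]=0$. So $\zeta$ annihilates every function of $D$ in $L^1(\mathbb Q)$. By the Hahn–Banach theorem, all such functions belong to $\mathcal R(\mathbb Q)$.

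In particular $1/D$ is replicable. Its $\mathbb Q$-martingale is the reciprocal of the density process $Z\mathcal E(\int\nu^\top dW^2)$. So $\nu=0$ and $\mathbb Q=\mathbb P^*$. Lemma 2.1 now gives $\Theta_T(\mathbb P^*)=(0,\infty)$. ∎

**Lemma 3.1.** *Let $\{q_j\}\subset(0,1)$ satisfy $\sum q_j(1-q_j)<\infty$. There are laws for two real random variables $\xi_+,\xi_-$ such that $\mathbb E e^{\xi_+}=\mathbb E e^{\xi_-}=1$ and, for $q\in(0,1)$,*
$$\mathbb E e^{q\xi_+}=\mathbb E e^{q\xi_-}\iff q\in\{q_j\}.$$

*Proof.* On the strip define
$$F(z)=z^2(1-z)^2e^{z^2}\prod_{q_j\le1/2}\frac{z-q_j}{z+q_j}\prod_{q_j>1/2}\frac{q_j-z}{2-q_j-z}.$$
The products converge locally uniformly, their factors have modulus at most one, and their zeros are exactly the $q_j$. Differentiating factor by factor bounds the derivatives of the two products by $C|z|^{-2}$ and $C|1-z|^{-2}$. Hence
$$|F(c+iy)|+|F'(c+iy)|\le Ce^{-y^2/2},\qquad 0<c<1.$$

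By Cauchy's theorem, the real function
$$f(s)=\frac1{2\pi}\int e^{-(c+iy)s}F(c+iy)\,dy$$
does not depend on $c\in(0,1)$. Plancherel's theorem bounds $\int(1+s^2)e^{2cs}f(s)^2ds$ uniformly in $c$. So $\int e^{cs}|f|\,ds$ is uniformly bounded, and by Fatou's lemma it is also finite for $c=0,1$.

Fourier inversion gives $\int e^{cs}f\,ds=F(c)$. Letting $c\to0$ and $c\to1$ gives $\int f\,ds=\int e^sf\,ds=0$. Give $\xi_\pm$ the densities $f^\pm/\int f^+$, and then subtract a common constant to make $\mathbb Ee^{\xi_\pm}=1$. ∎

*Proof of Theorem 1.1(b).* Apply Lemma 3.1 to $q(\Theta)$. Take $W^1,W^2$ scalar, and realize $\xi_\pm$ as functions of $W^1(T)-W^1(T/2)$. With $A=\{W^2(T/2)>0\}$, put
$$Z(T)=e^{\xi_+}1_A+e^{\xi_-}1_{A^c},\qquad Z(t)=\mathbb E[Z(T)|\mathcal F_t].$$
This positive martingale equals one until $T/2$, and afterwards it is driven by $W^1$ alone. So $Z=\mathcal E(-\int\lambda\,dW^1)$ for a process $\lambda$, which defines an Itô market.

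Let $M(t)=\mathbb E[Z(T)^q|\mathcal F_t]$. The $\mathbb P^*$-martingale of $Z(T)^{q-1}$ is $M/Z$. By Lemma 2.1, $\theta\in\Theta_T(\mathbb P^*)$ if and only if $\langle M,W^2\rangle=0$. After $T/2$, $M$ is driven by $W^1$. Before $T/2$,
$$M(t)=\mathbb Ee^{q\xi_-}+\big(\mathbb Ee^{q\xi_+}-\mathbb Ee^{q\xi_-}\big)\,\mathbb P(A|\mathcal F_t).$$
The covariation therefore vanishes exactly when $\theta\in\Theta$. ∎

## 4. An eigenvalue equation for the long run problem

***Step 3.*** Consider a factor market. Put $b_q=b-qL\lambda$ and
$$\mathcal L_qf=\tfrac12\operatorname{tr}(\Lambda\Lambda^\top\nabla^2f)+b_q^\top\nabla f-\tfrac12q(1-q)|\lambda|^2f.$$
By Itô's formula, $Z^qf(X)$ has drift $Z^q\mathcal L_qf(X)$. Define
$$\mathcal T_t^qf(x)=\mathbb E_x[Z(t)^qf(X(t))].$$

We use the following form of the Perron–Frobenius theorem ([2] and [20, Theorem V.5.2]). A compact, positive, irreducible operator on an infinite dimensional Banach lattice has positive spectral radius. This radius is an algebraically simple eigenvalue, with a positive eigenvector and a strictly positive eigenfunctional.

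**Lemma 4.1.** *Suppose that $q_0\in(0,1]$ and the factor is stable under $\mathbb P^*$, or that $q_0=0$ and it is stable under $\mathbb P$. Then the following hold on an open real interval $I\ni q_0$.*

*(i) For some positive definite $H$ and $c,K>0$, the functions $w_\beta(x)=\exp(\beta x^\top Hx/2)$ satisfy*
$$\mathcal L_qw_\beta\le(K-c|x|^2)w_\beta,\qquad q\in I,\quad 1\le\beta\le3.\tag{4.1}$$

*(ii) Let $\mathcal B$ be the space of continuous $f$ with $f/w_2\to0$ at infinity, normed by $\sup|f|/w_2$. The operator $\mathcal T_1^q$ has a unique positive eigenfunction $\phi_q\in\mathcal B$ with $\phi_q(0)=1$. It is smooth, and for some real $\chi_q$,*
$$\mathcal T_t^q\phi_q=e^{\chi_qt}\phi_q,\qquad\mathcal L_q\phi_q=\chi_q\phi_q.\tag{4.2}$$

*(iii) For each $x$, the function $q\mapsto\phi_q(x)$ is real analytic on $I$.*

*Proof.* (i) We have
$$\frac{\mathcal L_qw_\beta}{w_\beta}=\frac\beta2\operatorname{tr}(\Lambda\Lambda^\top H)+\frac{\beta^2}2|\Lambda^\top Hx|^2+\beta x^\top Hb_1+\beta(1-q)x^\top HL\lambda-\frac{q(1-q)}2|\lambda|^2.$$
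For $q=q_0>0$, the last two terms total at most $\beta^2(1-q_0)|L^\top Hx|^2/(2q_0)$. For $q=0$, the last three total $\beta x^\top Hb$.

Take for $H$ a small multiple of the matrix in the relevant stability condition. The terms quadratic in $H$ are then absorbed, which gives (4.1) at $q_0$. A change of $q$ near $q_0$ alters the expression by at most $C|q-q_0|(1+|x|^2)$. So (4.1) holds on an interval, with adjusted constants.

(ii) Choose $\eta\in(0,1]$ with $\eta x^\top Hx/2\le c|x|^2$. For $2\le\beta\le3$ and $s\le t\le1$, the process $e^{-Ks}Z(s)^qw_{\beta-\eta(t-s)}(X(s))$ is a supermartingale. Thus
$$\mathbb E_x[Z(t)^qw_\beta(X(t))]\le e^{Kt}w_{\beta-\eta t}(x).\tag{4.3}$$
Applying (4.3) with $(q,2)$ multiplied by a number slightly above one gives uniform integrability. So $u(t,x)=\mathcal T_t^qf(x)$ is continuous for $f\in\mathcal B$, and
$$|u(t,x)|\le e^K\|f\|\,w_{2-\eta t}(x).$$

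By the Markov property, $u$ agrees on each bounded cylinder with the solution of $u_t=\mathcal L_qu$ having the same boundary values. Interior parabolic estimates make the functions $u(1,\cdot)$, for $\|f\|\le1$, locally equicontinuous. Since $w_{2-\eta}/w_2\to0$, the operator $\mathcal T_1^q$ is compact on $\mathcal B$. It is irreducible because $X(1)$ has full support.

The Perron–Frobenius theorem now supplies $\phi_q$. Pairing with the eigenfunctional shows that every positive eigenfunction belongs to the spectral radius, which gives uniqueness. Each $\mathcal T_t^q$ commutes with $\mathcal T_1^q$, so it multiplies $\phi_q$ by a scalar. This scalar is continuous and multiplicative in $t$, and (4.2) follows.

(iii) The bound (4.3) defines $\mathcal T_1^q$ as a uniformly bounded family of operators for complex $q$ with $\operatorname{Re}q\in I$. By Fubini's and Morera's theorems the family is weakly holomorphic, hence holomorphic in norm. An algebraically simple isolated eigenvalue and its eigenprojection then vary holomorphically, and this eigenvalue remains the only nearby point of the spectrum [10, §VII.1]. The spectral radius is continuous on compact operators, so for real $q$ this branch is the principal one. ∎

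**Proposition 4.2.** *In the setting of Lemma 4.1, let $q=q(\theta)\in I\cap(0,1)$. If $N^\top\nabla\phi_q\equiv0$, then $\theta\in\Theta_\infty$. Otherwise $\liminf_{T\to\infty}\Delta_T(\theta)/T>0$.*

*Proof.* Drop the subscript $q$ from $\phi$ and $\chi$. By (4.2),
$$M(t)=e^{-\chi t}Z(t)^q\phi(X(t))/\phi(x)$$
is a martingale. Also, $Z^q$ is a supermartingale.

Fix $\alpha\in(0,1)$, and put
$$\chi_\alpha=\chi+(1-\alpha)|\chi|,\qquad\varrho=1+(1+\varepsilon)|\chi|,\qquad \tau=\inf\{t\ge\alpha T:|X(t)|\le R\}.$$
By (4.1), $Z^qw_2(X)\exp\int_0^\cdot(c|X|^2-K)\,dt$ is a supermartingale. So for $R$ large enough, independently of $T$,
$$\mathbb E[Z(T)^qw_2(X(T));\tau>T]\le w_2(x)e^{KT-cR^2(1-\alpha)T}\le Ce^{-\varrho T}.\tag{4.4}$$
On $\{\tau\le T\}$, the variable $\phi(X(\tau))$ is bounded above and away from zero, and $\chi\tau\le\chi_\alpha T$. Constants below do not depend on $T$.

*The growth of the dual bound.* Optional sampling and (4.4) give
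$$\mathbb E[Z(T)^q]\le\mathbb E[Z(\tau)^q;\tau\le T]+Ce^{-\varrho T}\le Ce^{\chi_\alpha T}.$$
From $\mathbb E[M(\tau\wedge T)]=1$ and $\phi\le Cw_2$ we also get
$$e^{\chi T}\le Ce^{(1-\alpha)|\chi|T}\,\mathbb E[Z(\alpha T)^q]+Ce^{-\varrho T}.$$
Letting $T\to\infty$ and then $\alpha\uparrow1$ yields
$$J_T^{\mathbb P^*}(\theta)/T\to-\chi/q.\tag{4.5}$$

*The case $N^\top\nabla\phi\equiv0$.* The process $\hat V=M/Z$ is a positive $\mathbb P^*$-martingale with zero covariation with $W^2$. It is therefore a wealth process. On $\{\tau\le T\}$,
$$\hat V(\tau)^{-\varepsilon}\le Ce^{\varepsilon\chi\tau}Z(\tau)^q\le Ce^{(1+\varepsilon)\chi_\alpha T}M(\tau).$$
The wealth $V^0$ of the strategy $(1-q)\lambda$ satisfies $V^0\ge Z^{q-1}$, so $(V^0)^{-\varepsilon}\le Z^q$.

Take $V=\frac12\hat V(\cdot\wedge\tau)+\frac12V^0$. Use the first summand on $\{\tau\le T\}$, and the second together with (4.4) on $\{\tau>T\}$. This gives
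$$\mathbb E[V(T)^{-\varepsilon}]\le Ce^{(1+\varepsilon)\chi_\alpha T}.$$
Hence $\liminf J_T/T\ge-\chi_\alpha/q$. Letting $\alpha\uparrow1$ and using (4.5) shows that $\theta\in\Theta_\infty$.

*The case $N^\top\nabla\phi\not\equiv0$.* Choose a smooth, compactly supported $\zeta$ with values in $[0,1]$ and $\zeta N^\top\nabla\phi\not\equiv0$. Put
$$\nu=\frac{\zeta\,N^\top\nabla\log\phi}{1-q},\qquad\tilde Z=Z\,\mathcal E\Big(\int\nu(X)^\top dW^2\Big).$$
Then $\tilde Z$ defines a martingale measure $\tilde{\mathbb Q}$. The corresponding operator is
$$\tilde{\mathcal L}f=\mathcal L_qf+q\nu^\top N^\top\nabla f-\tfrac12q(1-q)|\nu|^2f.$$
It satisfies (4.1) with a larger $K$. The proofs of Lemma 4.1(ii) and of (4.5) therefore apply to $\tilde Z$. They give a semigroup $\tilde{\mathcal T}$ on $\mathcal B$ with principal exponent $\tilde\chi$, and $J_T^{\tilde{\mathbb Q}}/T\to-\tilde\chi/q$.

We have $\tilde{\mathcal L}\phi=(\chi+k)\phi$, where
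$$k=\frac q{1-q}\Big(\zeta-\frac{\zeta^2}2\Big)|N^\top\nabla\log\phi|^2\ge0,\qquad k\not\equiv0.$$
Stop the local martingale $\tilde Z^q\phi(X)\exp(-\int_0^\cdot(\chi+k(X))\,dt)$ when $|X|$ reaches $j$. By (4.1), the paths stopped before time one contribute at most $C\sup_{|y|=j}\phi(y)/w_2(y)$ to its expectation. This tends to zero as $j\to\infty$. Hence
$$e^\chi\phi(x)=\mathbb E_x\Big[\tilde Z(1)^q\phi(X(1))\,e^{-\int_0^1k(X)dt}\Big]\le\tilde{\mathcal T}_1\phi(x),$$
with strict inequality where $k(x)>0$. Applying the eigenfunctional of $\tilde{\mathcal T}_1$ gives $\tilde\chi>\chi$. Since $J_T\le J_T^{\tilde{\mathbb Q}}$, we conclude that $\liminf\Delta_T/T\ge(\tilde\chi-\chi)/q>0$. ∎

*Proof of Theorem 1.2(a).* Suppose that $q(\Theta_\infty)$ accumulates at a point $q_0$ covered by Lemma 4.1. For $y\in\mathbb R^n$ and $e$ in the range of $N$, consider the analytic function
$$q\mapsto\phi_q(y+e)-\phi_q(y).$$
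By Proposition 4.2 it vanishes on $q(\Theta_\infty)\cap I$, hence on all of $I$. The same proposition gives $I\cap(0,1)\subset q(\Theta_\infty)$.

This argument applies at every accumulation point in $(0,1)$. These points therefore form a nonempty open and closed subset of $(0,1)$, and $\Theta_\infty=(0,\infty)$.

In the remaining case, $q(\Theta_\infty)$ has no accumulation point in $(0,1]$. If the factor is also stable under $\mathbb P$, it has none in $[0,1]$. ∎

In the Gaussian model only the two extreme cases occur.

**Corollary 4.3.** *Consider a factor market in which $b$ and $\lambda$ are affine, with linear parts $B$ and $\sigma^{-1}A$, and the factor is stable under $\mathbb P^*$. If $AB^jN=0$ for all $j\ge0$, then $\Theta_\infty=(0,\infty)$. Otherwise $\Theta_\infty$ is empty.*

*Proof.* If all $AB^jN$ vanish, then $\lambda(X)$ and $Z$ are functionals of $W^1$. So $\Delta_T=0$ by Lemma 2.1.

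Conversely, let $\theta\in\Theta_\infty$. The space $U=\{e:e^\top\nabla\phi_q\equiv0\}$ contains the range of $N$. Differentiating (4.2) along $e\in U$ gives
$$\big((B-qL\sigma^{-1}A)e\big)^\top\nabla\phi_q=q(1-q)\,(\sigma^{-1}Ae)^\top\lambda\,\phi_q.$$
A second differentiation along $e$ gives $Ae=0$. The displayed identity then gives $Be\in U$. So $AB^jN=0$ for all $j$. ∎

**Remark 4.4.** Suppose that the factor is stable under $\mathbb P^*$ and $N$ has rank $n$. This includes the independent noise case $L=0$. The criterion then says that $\phi_q$ is constant, which holds exactly when $|\lambda|$ is constant. So the independent noise conclusion of [3] does not carry over to (1.1): unless the Sharpe ratio is constant, $\mathbb P^*$ is long run optimal for no $\theta>0$.

With one stable factor, either $N=0$ or $N$ has rank $n$, so $\Theta_\infty$ is empty or $(0,\infty)$. Two factors are therefore the fewest possible in Theorem 1.2(b).

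## 5. Constructing the factor markets

***Step 4.*** We begin with the stable examples. They are compactly supported perturbations of a Gaussian model, and the perturbation can be arbitrarily small.

*Proof of Theorem 1.2(b).* Let $\gamma_1$ be smooth, positive on $(-1,0)\cup(1,2)$ and zero elsewhere. Let $\gamma_2\in C_c^\infty(\mathbb R)$ be nonzero. For a small $v\in C_c^\infty(0,1)$, consider the factors $(Y,U)$ and the market price of risk given by
$$dY=\big(-Y+\gamma_1(Y)\gamma_2(U)\big)dt+dW^1,\qquad dU=-U\,dt+dW^2,\qquad\lambda=1+v(Y).$$
The factor is stable under both measures.

Put $\mu(y)=\exp(-y^2-2qy-2q\int_0^yv)$. On $[0,1]$, let $\psi$ solve
$$(\mu\psi')'=q(1-q)(2v+v^2)\mu\psi,\qquad\psi(0)=1,\quad\psi'(0)=0.\tag{5.1}$$
For $v$ small, $\psi>0$ for all $q\in[0,1]$. We claim that
$$\theta\in\Theta_\infty\iff\Phi(q,v):=\int_0^1(2v+v^2)\mu\psi\,dy=0.\tag{5.2}$$
By (5.1), the right side is equivalent to $\psi'(1)=0$.

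Let $\theta\in\Theta_\infty$, so that $\phi_q$ depends on $y$ only. Comparing (4.2) at two values of $u$ gives $\gamma_1\phi_q'=0$. Thus $\phi_q$ is constant on $[-1,0]$ and on $[1,2]$, and so $\chi_q=-q(1-q)/2$. On $[0,1]$, equation (4.2) now reduces to (5.1). Hence $\phi_q=\psi$ there, and $\psi'(1)=0$.

Conversely, let $\psi'(1)=0$. Then $\psi$ is constant near both endpoints. Extended by constants, it is a smooth, bounded, positive solution of $\mathcal L_q\psi=-\frac12q(1-q)\psi$. Since $\lambda$ is bounded, Itô's formula shows that it is an eigenfunction of $\mathcal T_1^q$. So $\phi_q=\psi$, and Proposition 4.2 gives $\theta\in\Theta_\infty$. This proves (5.2).

Let $q_1,\dots,q_d$ be the images of the prescribed values of $\theta$. Fix a nonzero $\zeta\ge0$ in $C_c^\infty(0,1)$. For $a\in\mathbb R^d$ put
$$v_a=\tfrac12e^{y^2}\prod_{i=1}^d\big(\tfrac12\partial_y-a_i\big)\zeta,\qquad G(s,a,q)=\frac{\Phi(q,sv_a)}{s\int_0^1e^{-2qy}\zeta\,dy}.$$
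The numerator is smooth in $(s,a,q)$ and vanishes at $s=0$, so $G$ extends smoothly to $s=0$. When $v=0$ we have $\psi=1$. Integration by parts therefore gives
$$G(0,a,q)=\prod_{i=1}^d(q-a_i).$$

At $a=(q_1,\dots,q_d)$, the map $a\mapsto(G(0,a,q_i))_{i\le d}$ vanishes and has an invertible diagonal Jacobian. The implicit function theorem gives $a(s)$ with $G(s,a(s),q_i)=0$ for all $i$.

As $s\to0$, the function $G(s,a(s),\cdot)$ tends to $\prod(q-q_i)$ in $C^1[0,1]$. The limit has simple zeros, so for small $s\ne0$ there are no other zeros in $[0,1]$. Take $v=sv_{a(s)}$. The empty set corresponds to $d=0$. ∎

*Proof of Theorem 1.3(a).* For $0<a\le1$ we have $V^{a\pi}\ge(V^\pi)^a$. Together with Jensen's inequality this gives, for $\theta<\theta'$,
$$(\theta/\theta')J_T(\theta)\le J_T(\theta')\le J_T(\theta).$$
The same holds for $J_T^{\mathbb P^*}$. Indeed, by Lemma 2.1 it is the value in the complete market obtained by adding assets with returns $dW^2$. Therefore
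$$|\Delta_T(\theta)-\Delta_T(\theta')|\le(1-\theta/\theta')\,J_T^{\mathbb P^*}(\theta).$$

Let $\mathbb E^q$ denote expectation when $X$ has drift $b_q$. Girsanov's theorem gives
$$\mathbb E[Z(T)^q]=\mathbb E^q\exp\Big(-\tfrac12q(1-q)\int_0^T|\lambda(X)|^2dt\Big).\tag{5.3}$$
By ellipticity, for $T\ge1$ this diffusion stays in the unit ball about $x$ until time $T$ with probability at least $e^{-CT}$. So $J_T^{\mathbb P^*}(\theta)\le C(\theta)T$. The functions $\Delta_T/T$, $T\ge1$, are thus locally Lipschitz uniformly in $T$, and $\Theta_\infty$ is relatively closed. ∎

For part (b) we use the model
$$dX=b(X)\,dt+2^{-1/2}(dW^1_1+dW^2),\qquad\lambda=\Big(\lambda_1,\sqrt{3-\lambda_1^2-v}\Big)^\top.\tag{5.4}$$
Here $W_1^1$ is the first of the two components of $W^1$. The functions $b,\lambda_1,v$ are smooth, Lipschitz and bounded by one in modulus. Put $\mu_q(x)=\exp(2\int_0^xb_q)$, where $b_q=b-q\lambda_1/\sqrt2$, and
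$$\ell_q(\kappa)=\sup\Big\{\int\big(qvf^2-\kappa^{-1}f'^2\big)\mu_q\,dx:\ f\in H^1(\mu_q),\ \int f^2\mu_q\,dx=1\Big\}.$$

**Lemma 5.1.** *In the model (5.4), if $\mu_q$ is integrable, then*
$$\lim_{T\to\infty}\frac{\Delta_T(\theta)}T=\frac{\ell_q(1-q/2)-\ell_q(1-q)}\theta.$$

This follows from Zariphopoulou's power transformation [21]. The details are in the Appendix.

*Proof of Theorem 1.3(b).* Let $\mathcal K\subset(0,1)$ be the image of the prescribed set under $\theta\mapsto q$. If $\mathcal K=(0,1)$, take $v=\lambda_1=0$ and $b=-\tanh$.

Otherwise choose a sequence of intervals $[c_j-2r_j,c_j+2r_j]\subset(0,1)\setminus\mathcal K$, with $r_j>0$, such that the intervals $I_j=[c_j-r_j,c_j+r_j]$ cover $(0,1)\setminus\mathcal K$. The polynomial $p_j(q)=2r_j^2-(q-c_j)^2$ satisfies
$$p_j\ge r_j^2\ \text{ on }I_j,\qquad p_j\le-2r_j^2\ \text{ on }\mathcal K.$$

*One well.* Fix $\omega\in C_c^\infty(0,1)$ with $0\le\omega\le1$ and $\omega=1$ on $[\frac13,\frac23]$. Fix a nonzero $\zeta\ge0$ in $C_c^\infty(\frac13,\frac23)$. Put
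$$e_q(y)=\exp\Big(-\sqrt2\,q\int_0^y\omega\Big),\qquad v_j=p_j(2^{-1/2}\partial_y)\zeta.$$
Then $e^{-\sqrt2}\le e_q\le1$, and integration by parts gives
$$\int_0^1v_je_q\,dy=p_j(q)\int_0^1\zeta e_q\,dy.\tag{5.5}$$

For $f\in H^1(0,1)$ we have $|f-f(0)|\le\|f'\|_2$. So there are positive constants $\delta_j,C_j,C_j'$ such that, for all $q\in\mathcal K$,
$$\int_0^1v_jf^2e_q\le-\delta_jf(0)^2+C_j\big(|f(0)|\,\|f'\|_2+\|f'\|_2^2\big)\le C_j'\int_0^1f'^2e_q.$$
Choose $s_j>0$ with $s_jC_j'\le1$ and $s_j\|v_j\|_{C^1}\le1/j$. Then
$$qs_j\int_0^1v_jf^2e_q\le\int_0^1f'^2e_q,\qquad q\in\mathcal K.\tag{5.6}$$
By (5.5) we can also choose $l_j\ge j$ so large that
$$qs_j\int_0^1v_je_q>\frac2{(1-q)l_j},\qquad q\in I_j.\tag{5.7}$$

*The whole line.* The $j$th *well* is a translate of $[0,1]$ carrying $\lambda_1=\omega$ and $v=s_jv_j$. The $j$th *block* is this well together with a flank of length $l_j$ on each side. Place the blocks in order along the positive half-line, each preceded by a gap of its own length.

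Set $\lambda_1=v=0$ off the wells, and $b=0$ on the blocks. On each gap let $-1\le b\le0$, with $b=-1$ except within distance $\frac12$ of the ends. On the negative half-line let $0\le b\le1$, with $b=1$ for $x\le-1$. With fixed smooth transitions, all coefficients are smooth and Lipschitz. Also, $v\to0$ at infinity.

We have $\int_0^xb\le1-|x|/3$. Hence $\mu_q(x)\le e^{2-2|x|/3}$ for all $q\in[0,1]$. The cases $q=0$ and $q=1$ give the asserted recurrence and invariant densities under $\mathbb P$ and $\mathbb P^*$.

*The case $q\in\mathcal K$.* On each well, $\mu_q$ is a multiple of $e_q$. Summing (5.6) over the wells gives $\ell_q(\kappa)\le0$ for $0<\kappa\le1$. On each flank, $\mu_q$ is constant and $v=0$. Test functions supported on long flanks therefore give $\ell_q(\kappa)\ge0$. By Lemma 5.1, $\theta\in\Theta_\infty$.

*The case $q\in I_j$.* Take $f$ equal to one on the $j$th well, decreasing linearly to zero across its flanks. By (5.7), $\ell_q(1-q)>0$.

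This supremum is attained. A maximizing sequence is bounded in $H^1(\mu_q)$, so a subsequence converges weakly and locally uniformly to some $f$ with $\int f^2\mu_q\le1$. The potential terms converge because $v\to0$ at infinity. So the quadratic form at $f$ is at least $\ell_q(1-q)>0$, and homogeneity forces $\int f^2\mu_q=1$.

The maximizer is not constant, since the Euler–Lagrange equation would then make $v$ constant. Using it as a test function gives
$$\ell_q(1-q/2)-\ell_q(1-q)\ge\Big(\frac1{1-q}-\frac1{1-q/2}\Big)\int f'^2\mu_q\,dx>0.$$
By Lemma 5.1, $\theta\notin\Theta_\infty$. ∎

**Remark 5.2.** If the factor is stable under $\mathbb P^*$ but not under $\mathbb P$, Theorem 1.2(a) allows $\Theta_\infty$ to be an infinite sequence tending to zero. We do not know whether this occurs.

## Appendix

*Proof of Lemma 5.1.* Put
$$u_\kappa(T,x)=\mathbb E_x^q\exp\Big(-\frac{q\kappa}2\int_0^T|\lambda(X)|^2dt\Big).$$
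By (5.3), $J_T^{\mathbb P^*}=-(\varepsilon\kappa)^{-1}\log u_\kappa(T,x)$ with $\kappa=1-q$. We show that the same formula gives $J_T$ when $\kappa=1-q/2$.

For this $\kappa$, the function $\psi(t,x)=\kappa^{-1}\log u_\kappa(T-t,x)$ and its derivative $\psi_x$ are bounded, because the coefficients are bounded and Lipschitz. It solves
$$\psi_t+\tfrac12\psi_{xx}+b_q\psi_x+\tfrac\kappa2\psi_x^2-\tfrac q2|\lambda|^2=0,\qquad\psi(T,\cdot)=0.$$
By Itô's formula, the drift of $(V^\pi)^{-\varepsilon}e^{\psi(t,X)}$ equals that process times
$$\tfrac12\varepsilon(1+\varepsilon)|\pi-\hat\pi|^2,\qquad\text{where }\ \hat\pi=(1-q)\big(\lambda+(2^{-1/2}\psi_x,0)^\top\big).$$
Hence $J(\pi,T;\theta)\le-\psi(0,x)/\varepsilon$ whenever $\int_0^T|\pi|^2dt$ is bounded. Equality holds for the bounded strategy $\hat\pi$.

For a general $\pi$, let $\tau_j$ be the first time that $\int|\pi|^2dt$ reaches $j$. The wealth $\delta+(1-\delta)V^\pi(\cdot\wedge\tau_j)$ comes from a strategy of the preceding kind. Letting $j\to\infty$ by bounded convergence, and then $\delta\downarrow0$, extends the inequality to $\pi$. This proves the formula for $J_T$.

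Next let $g=q\kappa v/2$, for either value of $\kappa$. Let $s$ be the top of the spectrum of the self-adjoint operator $\frac12\partial_x^2+b_q\partial_x+g$ in $L^2(\mu_q)$. The variational principle gives $s=\kappa\ell_q(\kappa)/2$. We claim that
$$T^{-1}\log\mathbb E_x^q\exp\int_0^Tg(X)\,dt\to s.$$

Let $p_t$ be the transition density of $X$ with respect to $\mu_q\,dx$. The Markov property and the Cauchy–Schwarz inequality bound the expectation above by
$$e^{\|g\|_\infty}\,p_2(x,x)^{1/2}\,e^{s(T-1)}\,\|1\|_{L^2(\mu_q)}.$$
It is bounded below by $e^{s_RT}f_R(x)$, where $(s_R,f_R)$ is the principal Dirichlet eigenpair on $(-R,R)$, normalized by $\max f_R=1$. Since $s_R\uparrow s$, the claim follows.

Finally, $|\lambda|^2=3-v$, so
$$-\frac1{\varepsilon\kappa T}\log u_\kappa(T,x)\to\frac{3q-\ell_q(\kappa)}\theta.$$
Subtracting the limits for the two values of $\kappa$ proves the lemma. ∎
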